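\documentclass[11pt]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Optimal Lyapunov Functions for BB Dynamics]{Optimal Lyapunov Functions and the Chebyshev Factor for Quadratic Barzilai--Borwein Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yang and Yuan constructed a function of the current point that every Barzilai--Borwein (BB) step on a strongly convex quadratic multiplies by at most $\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^2$, where $\kappa$ is the condition number. We determine the best possible contraction for every spectrum $\Lambda=\{\lambda_1<\dots<\lambda_s\}$. A weighted geometric mean $V_*$ of the spectral energies of the gradient satisfies, for BB1, BB2, and all positive weighted variants,
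\[
  V_*(g_{k+1})=\left(\frac{K_\Lambda-1}{K_\Lambda+1}\right)^2e^{-2D(\tau_k)}V_*(g_k),
  \qquad D(\tau_k)\ge0,
\]
and no nonzero nonnegative function of the current point bounded by a multiple of the objective gap contracts faster. The number $K_\Lambda$ is smaller than $\kappa$ whenever $s\ge3$. It has the order $\sqrt\kappa$ exactly when $\sum_j\log^2(\lambda_{j+1}/\lambda_j)$ is bounded, and it tends to the Chebyshev value $\sqrt\kappa$ as the spectrum fills its interval. We also identify, up to a constant, the largest Lyapunov function with any prescribed factor, and we find the optimal threshold for arbitrary spectra in Hilbert space.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be symmetric and positive definite, and consider
\begin{equation}\label{eq:quadratic}
  \min_{x\in\R^d}f(x):=\tfrac12(x-x_*)^{\mathsf T}H(x-x_*),
  \qquad g:=\nabla f(x)=H(x-x_*).
\end{equation}
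The Barzilai--Borwein method \cite{BB} converges $R$-linearly on this problem \cite{Raydan,DaiLiao}, although $f$ may increase along the way. Yang and Yuan \cite{YYLyap} recently found a function of the current point that does decrease. If $a<b$ are the extreme active eigenvalues and $P_a,P_b$ their spectral projectors, every BB step multiplies
\begin{equation}\label{eq:endpoint}
  \overline f:=\norm{P_ag}^{\frac{2b}{a+b}}\norm{P_bg}^{\frac{2a}{a+b}}
\end{equation}
by at most $c^2$, where $c:=(\kappa-1)/(\kappa+1)$ and $\kappa:=b/a$. They also showed that these exponents are the best ones for a product of the two endpoint components. This leaves a broader question.

\begin{quote}
Among all functions of the current point, which contracts fastest along the BB iteration, and by what factor?
\end{quote}

We answer it for every spectrum. Since $x\mapsto g$ is a bijection, functions of the current point are written as functions of $g$. Eigenspaces absent from the initial gradient play no role and are discarded. Let
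\[
  \Lambda=\{a=\lambda_1<\dots<\lambda_s=b\},\qquad s\ge2,
\]
be the remaining eigenvalues, with orthogonal projectors $P_1,\dots,P_s$. For $p$ in the probability simplex $\Delta\subset\R^s$, set, with $0^0=1$,
\begin{equation}\label{eq:Vp}
  V_p(g):=\prod_{i=1}^s\norm{P_ig}^{2p_i},
  \qquad
  \Gamma(p):=\max_{a\le\tau\le b}\ \prod_{i=1}^s\Bigl|1-\frac{\lambda_i}{\tau}\Bigr|^{p_i}.
\end{equation}
The function $\log\Gamma$ is a supremum of linear functions of $p$, indexed by $\tau\in[a,b]\setminus\Lambda$. It is therefore convex and lower semicontinuous, and has a minimizer $p^*\in\Delta$. Our Lyapunov function and its factor are
\begin{equation}\label{eq:optimal}
  \boxed{V_*:=V_{p^*},\qquad
  \rho_\Lambda:=\min_{p\in\Delta}\Gamma(p)=:\frac{K_\Lambda-1}{K_\Lambda+1}.}
\end{equation}
Every BB step multiplies $V_*$ by at most $\rho_\Lambda^2$. The main work is to determine the size of $K_\Lambda$ and to prove that no other function does better.

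The size of $K_\Lambda$ is governed by the relative gaps of the spectrum. Put
\begin{equation}\label{eq:Pi}
  r_j:=\frac{\lambda_{j+1}}{\lambda_j},
  \qquad
  \Pi:=\prod_{j=1}^{s-1}\frac{1+r_j}{2\sqrt{r_j}}.
\end{equation}
Theorems~\ref{thm:law} and~\ref{thm:lower} give
\begin{equation}\label{eq:intro-bounds}
  \max\Bigl\{1,\frac{\Pi^{1/80}}{12}\Bigr\}\sqrt\kappa
  \ \le\ K_\Lambda\ \le\ \frac{2\kappa}{\kappa+1}\,\Pi\sqrt\kappa.
\end{equation}
For $s=2$ the right-hand side equals $\kappa$, which recovers the factor of \cite{YYLyap}. For every $s\ge3$ it is strictly smaller. When $\Pi$ is bounded, as for the one-dimensional discrete Laplacian, the factor improves from $1-\Theta(1/\kappa)$ to $1-\Theta(1/\sqrt\kappa)$. As the spectrum fills $[a,b]$, it tends to the Chebyshev factor
\[
  q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

Optimality is a consequence of a converse theorem (Theorem~\ref{thm:converse}). If any function with $0\le V(g)\le C\norm g^2$ contracts by $\theta^2$ along all BB trajectories, then
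\[
  V\le C'\sup\{V_p:\Gamma(p)\le\theta\}.
\]
In particular, $V=0$ if $\theta<\rho_\Lambda$. No continuity or homogeneity is assumed, and the contraction need only hold after an arbitrary fixed number of initial steps.

These statements concern Lyapunov functions and should be distinguished from worst-case bounds on $\norm{g_k}$. For the latter, Li and Sun \cite{LiSun} obtained the factor $1-1/\kappa$ and an orbit with factor $c$. Yang and Yuan \cite{YYSharp} proved that $c$ is sharp, using the endpoint inequality from which \eqref{eq:endpoint} is derived. Superlinear convergence and its failure are studied in \cite{Gu,LJH}. The connection between the Chebyshev factor and the constant logarithmic potential of the arcsine law is classical. Pronzato and Zhigljavsky \cite{PZ} and Altschuler and Parrilo \cite{AP} use it to design step sizes. Here the steps are dictated by the method, and the measure is placed on the eigenvalues. To treat a finite spectrum, we replace the interval by a chain of tangent discs; a single disc gives the endpoint inequality of \cite{YYSharp,YYLyap}. The middle estimate in Theorem~\ref{thm:lower} uses the length--area method \cite{Ahlfors}.

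We first show that BB trajectories can be continued backward. We then prove the dissipation law, its optimality, and the lower bounds on $K_\Lambda$, pass to continuous spectra, and close with two examples.

\section{Post-warm-up dynamics and backward trajectories}\label{sec:dynamics}

Fix a weight $\Psi:\Lambda\to(0,\infty)$ and write
\begin{equation}\label{eq:R}
  R(g):=\frac{\langle g,\Psi(H)Hg\rangle}{\langle g,\Psi(H)g\rangle},
  \qquad
  \Omega:=\{g:P_1g\ne0,\ P_sg\ne0\}.
\end{equation}
BB1 corresponds to $\Psi(\lambda)=1$ and BB2 to $\Psi(\lambda)=\lambda$. We follow the indexing and the endpoint assumption of \cite{YYLyap}. A \emph{trajectory} starts from a gradient $g_{-1}$ and a reciprocal warm-up step $\tau_{-1}>0$, satisfies
\begin{equation}\label{eq:bb}
  g_{k+1}=(I-H/\tau_k)g_k\quad(k\ge-1),
  \qquad
  \tau_k=R(g_{k-1})\quad(k\ge0),
\end{equation}
and has $g_{-1},g_0\in\Omega$. In components,
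\begin{equation}\label{eq:component}
  P_ig_{k+1}=(1-\lambda_i/\tau_k)P_ig_k.
\end{equation}
For $g\in\Omega$, the number $R(g)$ is an average of eigenvalues with positive weight on both $a$ and $b$. By induction, $g_k\in\Omega$ and $a<\tau_k<b$ for all $k\ge0$.

For $g\in\Omega$ and $J\subseteq\{1,\dots,s\}$, put
\[
  J(g):=\{i:P_ig\ne0\},
  \qquad
  T_J:=(a,b)\setminus\{\lambda_i:i\in J\}.
\]
The next lemma says that the current gradient places essentially no restriction on the current step, however long the method has run. For realization of states by a single warm-up step, compare \cite[Lemma~3.3]{YYCone}.

\begin{lemma}\label{lem:backward}
For all $g\in\Omega$, $\tau\in T_{J(g)}$, and $N\ge0$, there is a trajectory with $g_N=g$ and $\tau_N=\tau$.
\end{lemma}

\begin{proof}
Let $J=J(g)$. For $\sigma\in T_J$, set $u_\sigma:=\sum_{i\in J}(1-\lambda_i/\sigma)^{-1}P_ig$. Then $(I-H/\sigma)u_\sigma=g$, $J(u_\sigma)=J$, and
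\[
  R(u_\sigma)=
  \frac{\sum_{i\in J}\lambda_i\Psi(\lambda_i)\norm{P_ig}^2(\sigma-\lambda_i)^{-2}}
       {\sum_{i\in J}\Psi(\lambda_i)\norm{P_ig}^2(\sigma-\lambda_i)^{-2}}.
\]
This expression is continuous on $T_J$ and tends to $\lambda_i$ as $\sigma\to\lambda_i$, for each $i\in J$. Hence the component of $T_J$ containing $\tau$ also contains a point $\sigma$ with $R(u_\sigma)=\tau$. The pair $(u_\sigma,\sigma)$ is a predecessor of $(g,\tau)$ under \eqref{eq:bb} and satisfies the same hypotheses. Apply this construction $N+1$ times.
\end{proof}

\begin{remark}\label{rem:positive}
Each $\tau_k$ is a rational function of $(g_{-1},\tau_{-1})$, and it is nonconstant by Lemma~\ref{lem:backward}. For almost all initial data, therefore, no $\tau_k$ is an eigenvalue, and $V_p(g_k)>0$ for every $p$ and $k$.
\end{remark}

\section{A spectral Lyapunov function and its exact dissipation law}\label{sec:law}

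We use the following standard facts \cite[Chapter~4]{Ransford}. Let $E\subset\CC$ be compact and connected, with more than one point and with connected complement. Its Green function $G_E$ is continuous and subharmonic on $\CC$, zero on $E$, and positive and harmonic off $E$. The difference $G_E(z)-\log|z|$ is harmonic at infinity. If $0\notin E$, the harmonic measure at $0$ is a probability measure $\omega$ on $\partial E$ such that $u(0)=\int u\,d\omega$ for every $u$ that is harmonic on $\widehat\CC\setminus E$ and continuous up to the boundary. Finally,
\begin{equation}\label{eq:green-interval}
  e^{-G_{[A,B]}(0)}=\frac{\sqrt{B/A}-1}{\sqrt{B/A}+1}\qquad(0<A<B).
\end{equation}

For $1\le j<s$, write
\[
  m_j:=\frac{\lambda_j+\lambda_{j+1}}2,\qquad
  \delta_j:=\frac{\lambda_{j+1}-\lambda_j}2,\qquad
  \mu_j:=\frac{\lambda_j\lambda_{j+1}}{m_j}=m_j-\frac{\delta_j^2}{m_j},
\]
so that $\lambda_j<\mu_j<m_j<\lambda_{j+1}$. Take for $E$ the chain of discs
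\[
  E:=\bigcup_{j=1}^{s-1}\{z:|z-m_j|\le\delta_j\}.
\]
Let $\chi_i$ be the function on $[a,b]$ that equals $1$ at $\lambda_i$, vanishes at the other eigenvalues, and is affine between consecutive eigenvalues. Since $\sum_i\chi_i=1$, the exponents
\begin{equation}\label{eq:weights}
  p_i^\circ:=\int\chi_i(\re z)\,d\omega(z)
\end{equation}
form a point of $\Delta$.

\begin{lemma}\label{lem:discs}
One has $\Gamma(p^\circ)\le e^{-G_E(0)}$.
\end{lemma}

\begin{proof}
By continuity it suffices to consider $\tau\in[a,b]\setminus\Lambda$. On the circle $|z-m_j|=\delta_j$,
\[
  |z-\tau|^2=\delta_j^2+2(m_j-\tau)(\re z-m_j)+(m_j-\tau)^2
\]
is affine in $\re z$, and this circle passes through $\lambda_j$ and $\lambda_{j+1}$. Weighted AM--GM thus gives, for $z\in\partial E$,
\[
  |z-\tau|^2=\sum_i\chi_i(\re z)|\lambda_i-\tau|^2
  \ge\prod_i|\lambda_i-\tau|^{2\chi_i(\re z)}.
\]
As $\tau$ is interior to $E$, the function $\log|1-z/\tau|-G_E(z)$ is harmonic on $\widehat\CC\setminus E$ and continuous up to the boundary. Its value at $0$ is therefore
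\[
  -G_E(0)=\int\log|1-z/\tau|\,d\omega(z)
  \ge\sum_ip_i^\circ\log|1-\lambda_i/\tau|.\qedhere
\]
\end{proof}

To estimate $G_E(0)$, we compare $E$ with an interval by means of the rational function
\[
  F(z):=z\prod_{j=1}^{s-1}\frac{z-\mu_j}{z-m_j},
  \qquad A:=F(a),\quad B:=F(b).
\]
Note that $0<A<a<b<B$.

\begin{lemma}\label{lem:rational}
One has
\[
  G_E(0)\ge G_{[A,B]}(0),
  \qquad
  \sqrt{B/A}\le\frac{2\kappa}{\kappa+1}\,\Pi\sqrt\kappa.
\]
\end{lemma}

\begin{proof}
The intervals $[\mu_j,m_j]$ are disjoint, so the residue $\varrho_j$ of $F$ at $m_j$ is positive. With $\beta(z):=1-\sum_j\varrho_j|z-m_j|^{-2}$, the partial fraction expansion gives
\[
  \im F(z)=\beta(z)\im z,
  \qquad
  F'(x)=\beta(x)\quad(x\in\R).
\]
The open set $O:=\{\beta>0\}$ contains all large $z$, and it contains $0$ because $F'(0)=\prod_j\mu_j/m_j>0$. Its closure contains none of the $m_j$.

We first show that $O\cap E=\varnothing$. Let $\im z>0$, and let
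\[
  \vartheta_l:=\arg(z-m_l)-\arg(z-\mu_l)>0
\]
be the angle under which $[\mu_l,m_l]$ is seen from $z$. Then $\sum_l\vartheta_l<\pi$. If $z$ lies in the $j$th disc, the number
\[
  z\,\frac{z-\mu_j}{z-m_j}=z+m_j-\mu_j+\frac{\delta_j^2}{z-m_j}
\]
has nonpositive imaginary part. Its argument $\arg z-\vartheta_j\in(-\pi,\pi)$ is thus nonpositive. Consequently $F(z)$ has the argument $\arg z-\sum_l\vartheta_l\in(-\pi,0]$, and $\beta(z)\le0$. Symmetry and continuity extend this to all of $E$.

Next we show that $F(\partial O)\subseteq[A,B]$. Let $w\in\R\setminus[A,B]$. The equation $F=w$ has a root in each of the $s-2$ intervals $(m_j,m_{j+1})$, where $F$ runs from $+\infty$ to $-\infty$. If $w<A$, it has two more roots in $(-\infty,m_1)$, one on each side of $a$, because $F\to-\infty$ at both ends. If $w>B$, it likewise has two in $(m_{s-1},\infty)$. Since $F$ has degree $s$, all roots are real and simple. On the other hand, a point $z\in\partial O$ has $\beta(z)=0$. Hence $F(z)$ is real, and $z$ is either nonreal or a critical point. This forces $F(z)\in[A,B]$.

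It follows that $G_{[A,B]}\circ F-G_E$ is subharmonic on $O\cup\{\infty\}$, continuous up to $\partial O$, and nonpositive there. The maximum principle and $F(0)=0$ give the first assertion.

For the second, put $\eta:=b-m_j\ge\delta_j$. Then
\[
  \frac{b-\mu_j}{b-m_j}=1+\frac{\delta_j^2}{m_j\eta}
  \le1+\frac{2\delta_j}{2m_j+\eta-\delta_j}
  =\frac{b+\lambda_{j+1}}{b+\lambda_j},
\]
the inequality being equivalent to $(\eta-\delta_j)(2m_j-\delta_j)\ge0$. The product telescopes:
\begin{equation}\label{eq:telescope}
  \frac Bb=\prod_j\frac{b-\mu_j}{b-m_j}\le\frac{2\kappa}{\kappa+1}.
\end{equation}
Apply \eqref{eq:telescope} to the reciprocal spectrum, in which $b,m_j,\mu_j$ are replaced by $1/a,1/\mu_j,1/m_j$. Since $\prod_jm_j/\mu_j=\Pi^2$, this gives
\[
  \frac{a}{A\,\Pi^2}=\prod_j\frac{(m_j-a)\mu_j}{(\mu_j-a)m_j}\le\frac{2\kappa}{\kappa+1}.
\]
Multiply the two estimates and take square roots.
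\end{proof}

Define the defect
\[
  D(\tau):=\log\rho_\Lambda-\sum_{i:\,p_i^*>0}p_i^*\log|1-\lambda_i/\tau|
  \qquad(a\le\tau\le b).
\]
By \eqref{eq:optimal}, it takes values in $[0,\infty]$.

\begin{theorem}\label{thm:law}
Along every trajectory,
\begin{equation}\label{eq:law}
  V_*(g_{k+1})=\rho_\Lambda^2e^{-2D(\tau_k)}V_*(g_k)\le\rho_\Lambda^2V_*(g_k)
  \qquad(k\ge0).
\end{equation}
Here $0<\rho_\Lambda<1$, and
\begin{equation}\label{eq:upper}
  K_\Lambda\le\widehat K:=\frac{2\kappa}{\kappa+1}\,\Pi\sqrt\kappa
  =\frac{2\kappa}{\kappa+1}\prod_{j=1}^{s-1}\frac{1+r_j}2.
\end{equation}
The exponents \eqref{eq:weights} already satisfy $\Gamma(p^\circ)\le(\widehat K-1)/(\widehat K+1)$. Moreover, $\rho_\Lambda=c$ if $s=2$, and $\rho_\Lambda<c$ if $s\ge3$.
\end{theorem}

\begin{proof}
Substituting \eqref{eq:component} into $V_*$ gives \eqref{eq:law}. Lemmas~\ref{lem:discs} and~\ref{lem:rational}, together with \eqref{eq:green-interval}, give the bound on $\Gamma(p^\circ)$. Since $0<\rho_\Lambda\le\Gamma(p^\circ)$, \eqref{eq:upper} follows.

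If $s=2$, then $\widehat K=\kappa$, while the choice $\tau=(a+b)/2$ shows that $\Gamma(p)\ge c$ for every $p$. If $s\ge3$, the inequality $\frac{1+r}2\cdot\frac{1+r'}2<\frac{1+rr'}2$ for $r,r'>1$ gives $\prod_j\frac{1+r_j}2<\frac{1+\kappa}2$, so $\widehat K<\kappa$.
\end{proof}

The improved factor passes to the gradient itself on trajectories that lose no spectral component at an exponential relative rate. Write $w_{k,i}:=\norm{P_ig_k}^2/\norm{g_k}^2$.

\begin{corollary}\label{cor:gradient}
Along every trajectory,
\[
  \norm{g_k}\,\min_i\sqrt{w_{k,i}}\le\rho_\Lambda^k\norm{g_0}\qquad(k\ge0).
\]
In particular, if $\min_iw_{k,i}=e^{-o(k)}$, then $\limsup_k\norm{g_k}^{1/k}\le\rho_\Lambda$.
\end{corollary}

\begin{proof}
Iterate \eqref{eq:law} and use $\min_i\norm{P_ig}^2\le V_*(g)\le\norm g^2$.
\end{proof}

The last hypothesis holds on every periodic orbit of the normalized dynamics with active spectrum $\Lambda$. For such orbits, $\rho_\Lambda$ replaces the bound $c$ of \cite[Theorem~2]{YYSharp}.

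\section{Why the factor is optimal}\label{sec:converse}

Let $\theta>0$. Call $V:\Omega\to[0,\infty)$ a \emph{Lyapunov function with factor $\theta$} if there are $C<\infty$ and $N\ge0$ such that
\begin{equation}\label{eq:definition}
  V(g)\le C\norm g^2\quad\text{for all }g,
  \qquad
  V(g_{k+1})\le\theta^2V(g_k)\quad(k\ge N)
\end{equation}
along all trajectories. The first condition fixes the scale, since otherwise any factor below one could be improved by raising $V$ to a power. Both $\overline f$ and $f$ satisfy it. Put
\[
  \mathcal P_\theta:=\{p\in\Delta:\Gamma(p)\le\theta\},
  \qquad
  W_\theta:=\sup_{p\in\mathcal P_\theta}V_p,
\]
with $W_\theta:=0$ when $\mathcal P_\theta$ is empty.

\begin{lemma}\label{lem:separation}
Let $\{1,s\}\subseteq J\subseteq\{1,\dots,s\}$, $y\in\R^J$, and $t\in\R$. Suppose that $p\cdot y<t$ for every $p\in\mathcal P_\theta$ supported in $J$. Write $v_i(\sigma):=\log\theta-\log|1-\lambda_i/\sigma|$. Then there are $\sigma_1,\dots,\sigma_s\in T_J$ and $t_1,\dots,t_s\ge0$ with
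\[
  y_i+\sum_{j=1}^st_jv_i(\sigma_j)<t\qquad(i\in J).
\]
\end{lemma}

\begin{proof}
Let $\mathcal C\subseteq\R^J$ be the convex cone generated by the vectors $v(\sigma)$, $\sigma\in T_J$. By Carath\'eodory's theorem for cones, it suffices to show that $y+\mathcal C$ meets the open convex set $Z:=\{z:\max_iz_i<t\}$. If it does not, there is $p\ne0$ with
\[
  p\cdot z\le p\cdot(y+v)\qquad(z\in Z,\ v\in\mathcal C).
\]
Boundedness above on $Z$ forces $p\ge0$, and we normalize $\sum_ip_i=1$. Taking $v=0$ gives $p\cdot y\ge t$. Since $\mathcal C$ is a cone, also $p\cdot v(\sigma)\ge0$ for all $\sigma\in T_J$. As $T_J$ is dense in $[a,b]$, this says that $\Gamma(p)\le\theta$, contrary to the hypothesis.
\end{proof}

\begin{theorem}\label{thm:converse}
The function $W_\theta$ is a Lyapunov function with factor $\theta$, with $C=1$ and $N=0$. Every $V$ satisfying \eqref{eq:definition} obeys
\begin{equation}\label{eq:domination}
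  V(g)\le CsM^{2s}\,W_\theta(g)\quad(g\in\Omega),
  \qquad M:=\max\{1,(\kappa-1)/\theta\}.
\end{equation}
Consequently, a nonzero Lyapunov function with factor $\theta$ exists if and only if $\theta\ge\rho_\Lambda$.
\end{theorem}

\begin{proof}
Each $V_p$ with $p\in\mathcal P_\theta$ satisfies \eqref{eq:definition} with $C=1$ and $N=0$, and hence so does their supremum.

Now let $V$ satisfy \eqref{eq:definition}. By Lemma~\ref{lem:backward},
\begin{equation}\label{eq:all-steps}
  V\bigl((I-H/\sigma)u\bigr)\le\theta^2V(u)
  \qquad(u\in\Omega,\ \sigma\in T_{J(u)}).
\end{equation}
Fix $g\in\Omega$, put $J=J(g)$ and $y_i=\log\norm{P_ig}$ for $i\in J$, and take any $t$ with $e^{2t}>W_\theta(g)$. Lemma~\ref{lem:separation} provides $\sigma_j$ and $t_j$. Set $n_j:=\lfloor t_j\rfloor$, $n:=\sum_jn_j$, and
\[
  u:=\sum_{i\in J}\ \prod_{j=1}^s(1-\lambda_i/\sigma_j)^{-n_j}P_ig.
\]
Because $|1-\lambda_i/\sigma_j|\le\kappa-1$, we have $v_i(\sigma_j)\ge-\log M$. Rounding down therefore costs at most $\log M$ for each $j$, and
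\[
  \theta^n\norm{P_iu}=\exp\Bigl(y_i+\sum_jn_jv_i(\sigma_j)\Bigr)\le M^se^t
  \qquad(i\in J).
\]
Applying each $I-H/\sigma_j$ exactly $n_j$ times carries $u$ to $g$ through vectors with active set $J$. Thus \eqref{eq:all-steps} yields
\[
  V(g)\le\theta^{2n}V(u)\le C\theta^{2n}\norm u^2\le CsM^{2s}e^{2t}.
\]
Letting $e^{2t}\downarrow W_\theta(g)$ proves \eqref{eq:domination}. Finally, $\mathcal P_\theta$ is nonempty exactly when $\theta\ge\rho_\Lambda$.
\end{proof}

Like $\overline f$, the function $V_*$ vanishes on certain spectral subspaces. For $\kappa>2$, some degeneracy is unavoidable even if one asks only for monotonicity.

\begin{corollary}\label{cor:no-definite}
Let $\kappa>2$ and $N\ge0$. If $V:\R^d\to\R$ is continuous and $V(g_{k+1})\le V(g_k)$ for $k\ge N$ along all trajectories, then $0$ is not a strict local minimizer of $V$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:backward} and continuity, $V((I-H/a)g)\le V(g)$ for every $g$. For $g$ in the range of $P_s$, this gives $V(g)\le V((1-\kappa)^{-n}g)\to V(0)$.
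\end{proof}

\section{How the factor depends on the spectral gaps}\label{sec:lower}

We now bound $K_\Lambda$ from below by allowing the step size to be complex. Write $p=p^*$, $\rho=\rho_\Lambda$, and $K=K_\Lambda$, omit terms with $p_i=0$, and define
\[
  \Phi(z):=\sum_ip_i\log|1-\lambda_iz|-\log\rho,
  \qquad
  L:=\{z\in\CC:\Phi(z)\le0\}.
\]
The set $L$ is compact, contains $[1/b,1/a]$, and is disjoint from $(-\infty,0]$. The function $\Phi$ increases with $|\im z|$, and it is monotone on each of the two real half-lines outside $[1/b,1/a]$. Hence $L\cap\R$ is an interval, and every nonempty vertical section of $L$ is an interval centered on the real axis. It follows that $U:=\widehat\CC\setminus L$ is a simply connected domain and that $\Phi=G_L$ there.

Thus $\Phi=\log|\varphi|$ on $U$, where $\varphi$ maps $U$ conformally onto the exterior of the closed unit disc. Normalize $\varphi(0)=1/\rho$. Comparing moduli shows that
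\begin{equation}\label{eq:riemann}
  \varphi(z)=\rho^{-1}\prod_i(1-\lambda_iz)^{p_i}
  \qquad\text{near }(-\infty,0].
\end{equation}
The next lemma shows that every spectral gap adds area to $L$.

\begin{lemma}\label{lem:area}
The set $\{(x,y):-\log b<x<-\log a,\ |y|<\pi,\ e^{x+\mathrm iy}\in L\}$ has area at least $\frac4{25}\log\Pi$.
\end{lemma}

\begin{proof}
Put $u(x,y):=\Phi(e^{x+\mathrm iy})$ and $\xi_i(x):=x+\log\lambda_i$. The identity
\[
  |1-e^{\xi+\mathrm iy}|^2=4e^\xi\bigl(\sinh^2(\xi/2)+\sin^2(y/2)\bigr)
\]
and the inequality $\log(1+t)\le t$ give, wherever no $\xi_i$ vanishes,
\begin{equation}\label{eq:vertical}
  Y(x):=-u_{xx}(x,0)=\sum_i\frac{p_i}{4\sinh^2(\xi_i(x)/2)},
  \qquad
  u(x,y)\le u(x,0)+\frac{y^2}2Y(x).
\end{equation}

Consider an interval $(x_0-2\eta,x_0+2\eta)\subseteq(-\log b,-\log a)$ of length $\ell=4\eta\le8$ on which no $\xi_i$ vanishes. Suppose that $u_x(x_0,0)\le0$; otherwise the same argument applies to the left of $x_0$. For $x_0\le t\le x\le x_0+\eta$, we have $|\xi_i(x)|\ge\eta$ and $|\xi_i(t)|\le|\xi_i(x)|+\eta$. Hence
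\[
  \frac{\sinh(|\xi_i(t)|/2)}{\sinh(|\xi_i(x)|/2)}
  \le\cosh\frac\eta2+\coth\frac{|\xi_i(x)|}2\,\sinh\frac\eta2
  \le2\cosh1<\frac{25}8,
\]
so $Y(t)\ge(8/25)^2Y(x)$. Since $u(x_0,0)\le0$, Taylor's formula gives
\[
  u(x,0)\le-\int_{x_0}^x(x-t)Y(t)\,dt\le-\frac12\Bigl(\frac8{25}\Bigr)^2(x-x_0)^2Y(x).
\]
By \eqref{eq:vertical}, $u\le0$ on the triangle $x_0\le x\le x_0+\eta$, $|y|\le\frac8{25}(x-x_0)$. Its area is $\ell^2/50$.

In the variable $x$, the $j$th gap has length $h_j:=\log r_j$. Divide it into $\lceil h_j/8\rceil$ equal intervals, whose common length lies between $\min\{h_j,4\}$ and $8$. The corresponding triangles have total area at least
\[
  \frac1{50}\min\{h_j^2,4h_j\}\ge\frac4{25}\log\cosh\frac{h_j}2.
\]
Sum over $j$ and use $\Pi=\prod_j\cosh(h_j/2)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every spectrum,
\begin{equation}\label{eq:lower}
  K_\Lambda\ge\max\left\{\sqrt\kappa,\ \ \frac{\Pi^{1/80}\sqrt\kappa}{12},\ \
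  \frac{\kappa-1}{\prod_j\min\{r_j,7\}}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Since $L\supseteq[1/b,1/a]$, the maximum principle gives $-\log\rho=G_L(0)\le G_{[1/b,1/a]}(0)=-\log q$. This is the first bound.

For the second, let $\zeta:=\log\frac{\varphi-1}{\varphi+1}$. This function maps $U$ conformally onto the strip $|\im\zeta|<\pi/2$. By \eqref{eq:riemann}, it sends $(-\infty,0]$ into the segment $[-\log K,0]$. The open $\pi/2$-neighborhood $\mathcal N$ of that segment has area $\pi\log K+\pi^3/4$.

For $1/b<t<1/a$, let $\gamma_t$ be the component of $U\cap\{|z|=t\}$ containing $-t$, and let $\Theta(t)\le2\pi$ be its angular length. Since $t\in L$, both ends of this arc lie on $\partial U$. Its image passes through the segment and leaves every compact subset of the strip in both directions. The image therefore has length at least $\pi$ inside $\mathcal N$. By Cauchy--Schwarz,
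\[
  \frac{\pi^2}{t\,\Theta(t)}\le\int_{\gamma_t\cap\zeta^{-1}(\mathcal N)}|\zeta'(z)|^2\,|dz|.
\]
The integral of the right-hand side over $t$ is at most the area of $\mathcal N$. Using $1/\Theta\ge1/(2\pi)+(2\pi-\Theta)/(4\pi^2)$, we obtain
\[
  \log K+\frac{\pi^2}4\ge\pi\int_{1/b}^{1/a}\frac{dt}{t\,\Theta(t)}
  \ge\frac12\log\kappa+\frac1{4\pi}\int_{1/b}^{1/a}\bigl(2\pi-\Theta(t)\bigr)\frac{dt}t.
\]
The last integral is at least the area in Lemma~\ref{lem:area}. The second bound follows from $25\pi<80$ and $e^{\pi^2/4}<12$.

For the third, put $S:=\sum_ip_i\lambda_i$. The function $(1-\rho\varphi)/(\varphi-\rho)$ maps $U$ conformally onto the unit disc and vanishes at $0$. By \eqref{eq:riemann}, its derivative there has modulus $\rho S/(1-\rho^2)$. The map $z\mapsto z/(1-az)$ fixes $0$ with derivative one and carries $U$ onto a domain in $\CC$ that omits $1/(b-a)$. Koebe's one-quarter theorem for this domain gives
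\begin{equation}\label{eq:koebe}
  \frac1K\le\frac{1-\rho^2}{4\rho}\le\frac S{b-a}.
\end{equation}
Let $S_j:=\sum_ip_i\min\{\lambda_i,\lambda_j\}$. Then $S_1=a$, $S_s=S$, and $S_{j+1}\le r_jS_j$. If $r_j>7$, take $\tau=\lambda_{j+1}/3>2\lambda_j$. Since $\log(1-x)\ge-2x\log2$ on $[0,1/2]$,
\[
  0\ge\sum_ip_i\log|1-\lambda_i/\tau|
  \ge\Bigl(\sum_{i>j}p_i-\frac6{\lambda_{j+1}}\sum_{i\le j}p_i\lambda_i\Bigr)\log2.
\]
Hence $S_{j+1}\le7\sum_{i\le j}p_i\lambda_i\le7S_j$. Thus $S\le a\prod_j\min\{r_j,7\}$, and \eqref{eq:koebe} completes the proof.
\end{proof}

Together, the upper and lower bounds decide when the optimal factor has the Chebyshev order and when the endpoint function \eqref{eq:endpoint} already has the optimal order.

\begin{corollary}\label{cor:orders}
Over any family of spectra:
\begin{enumerate}
\item $K_\Lambda/\sqrt\kappa$ is bounded if and only if $\sum_j\log^2r_j$ is bounded;
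\item $\kappa/K_\Lambda$ is bounded if and only if $\sum_j\min\{\log r_j,1\}$ is bounded.
\end{enumerate}
Moreover, if $a,b$ are fixed and $\max_j(\lambda_{j+1}-\lambda_j)\to0$, then $\rho_\Lambda\to q$.
\end{corollary}

\begin{proof}
By \eqref{eq:intro-bounds}, $K_\Lambda/\sqrt\kappa$ is bounded exactly when $\Pi$ is. With $h_j=\log r_j$, the quantity $\log\Pi$ is comparable to $\sum_j\min\{h_j,h_j^2\}$, and this sum is bounded exactly when $\sum_jh_j^2$ is. This proves (1). By \eqref{eq:upper} and \eqref{eq:lower},
\[
  \frac12\prod_j\frac{2r_j}{1+r_j}\le\frac\kappa{K_\Lambda}\le1+\prod_j\min\{r_j,7\}.
\]
The logarithm of each product is comparable to $\sum_j\min\{h_j,1\}$, which proves (2).

In the last assertion, the chain $E$ shrinks to $[a,b]$, so $\varepsilon:=\max_EG_{[a,b]}\to0$. The maximum principle gives $G_E\ge G_{[a,b]}-\varepsilon$. Lemma~\ref{lem:discs} and Theorem~\ref{thm:lower} then give $q\le\rho_\Lambda\le e^\varepsilon q$.
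\end{proof}

\section{Lyapunov functions for continuous spectra}\label{sec:hilbert}

Let $H$ now be a bounded self-adjoint operator on a real Hilbert space $\mathcal H$, with spectrum $\Sigma$ and $0<a=\min\Sigma<b=\max\Sigma$. Let $\Psi$ be continuous and positive on $\Sigma$. The function \eqref{eq:endpoint} vanishes identically unless both endpoints are eigenvalues, but the preceding results extend. Set
\[
  \rho_\Sigma:=\inf\{\rho_\Lambda:\Lambda\text{ finite},\ \{a,b\}\subseteq\Lambda\subseteq\Sigma\}.
\]
In this section, a Lyapunov function with factor $\theta$ is a \emph{continuous} function $V:\mathcal H\to[0,\infty)$ that satisfies \eqref{eq:definition} with $N=0$, for every $g_{-1}\ne0$ and $\tau_{-1}>0$, as long as \eqref{eq:bb} is defined.

\begin{theorem}\label{thm:hilbert}
A nonzero Lyapunov function exists for every factor $\theta>\rho_\Sigma$, and for no factor $\theta<\rho_\Sigma$. If $\Sigma=[a,b]$, then $\rho_\Sigma=q$.
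\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:lower} and Corollary~\ref{cor:orders}.

Let $\theta>\rho_\Sigma$, and choose $\Lambda$ and $p$ with $\Gamma(p)<\theta$. As is done for the endpoints in \cite{YYSharp}, replace eigenspaces by spectral bands: in $V_p$, let $P_i$ be the nonzero spectral projector of $[\lambda_i-\varepsilon,\lambda_i+\varepsilon]$. The resulting function is continuous and nonzero, and it has the factor
\[
  \max_{a\le\tau\le b}\prod_i\Bigl(\frac{|\tau-\lambda_i|+\varepsilon}{\tau}\Bigr)^{p_i}.
\]
This tends to $\Gamma(p)$ as $\varepsilon\to0$, so it is below $\theta$ for small $\varepsilon$.

Conversely, let $V$ have factor $\theta<\rho_\Sigma$. We first prove that
\begin{equation}\label{eq:all-steps-H}
  V\bigl((I-H/\tau)g\bigr)\le\theta^2V(g)\qquad(g\in\mathcal H,\ a\le\tau\le b).
\end{equation}
The pairs $(g,\tau)$ satisfying this inequality form a closed set, which contains $((I-H/\sigma)u,R(u))$ for all $u\ne0$ and $\sigma>0$. We also have
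\begin{equation}\label{eq:approx}
  |R(u)-\sigma|\le\frac{\max\Psi}{\min\Psi}\,\frac{\norm{(H-\sigma)u}}{\norm u}.
\end{equation}

Suppose that $\tau\in\Sigma$ and $g=(I-H/\tau)u$. Take unit vectors $e_n$ with $\norm{(H-\tau)e_n}\le n^{-2}$. Then $u_n:=u+ne_n$ satisfies $(I-H/\tau)u_n\to g$ and, by \eqref{eq:approx}, $R(u_n)\to\tau$. So \eqref{eq:all-steps-H} holds on the range of $H-\tau$, and hence for all $g\perp\ker(H-\tau)$.

Suppose instead that $\tau$ lies in a component $(l,r)$ of $[a,b]\setminus\Sigma$. The ranges of $H-l$ and $H-r$ are proper subspaces, so the vectors $g$ outside both are dense. For such $g$ and $l<\sigma<r$, put $u_\sigma:=(I-H/\sigma)^{-1}g$. Then $\norm{u_\sigma}\to\infty$ at both ends of $(l,r)$, since otherwise a weak limit point would place $g$ in one of the two ranges. By \eqref{eq:approx}, $R(u_\sigma)$ tends to $l$ and to $r$, respectively, and so takes the value $\tau$. By density, \eqref{eq:all-steps-H} holds for this $\tau$ and every $g$.

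For a given $g$, these two cases omit only countably many $\tau$. Closedness proves \eqref{eq:all-steps-H}.

Now fix $\theta'\in(\theta,\rho_\Sigma)$. For each finite $\Lambda$ as above, $\mathcal P_{\theta'}$ is empty. Apply Lemma~\ref{lem:separation} with $\theta'$, the full index set, $y=0$, and $t=0$. After normalizing the $t_j$, we obtain a probability measure $\nu$ on $[a,b]$ with
\begin{equation}\label{eq:nu}
  \int\log|1-\lambda/\sigma|\,d\nu(\sigma)\ge\log\theta'
\end{equation}
for all $\lambda\in\Lambda$. For each $\lambda$, this condition defines a weak-$*$ closed set of measures, because the integrand is upper semicontinuous and bounded above. By compactness, a single $\nu$ satisfies \eqref{eq:nu} for all $\lambda\in\Sigma$.

Fix $g\in\mathcal H$ and draw $\sigma_1,\sigma_2,\dots$ independently from $\nu$. By the strong law of large numbers and Fubini's theorem, there is a realization for which $Q_n(\lambda):=\prod_{j\le n}(1-\lambda/\sigma_j)$ satisfies $\lim_n|Q_n(\lambda)|^{1/n}\ge\theta'$ almost everywhere for the spectral measure of $g$. Let
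\[
  \Sigma_n:=\{\lambda\in\Sigma:|Q_n(\lambda)|\ge n\theta^n\},
  \qquad
  z_n:=(\mathbf 1_{\Sigma_n}/Q_n)(H)\,g.
\]
Dominated convergence gives $Q_n(H)z_n\to g$, whereas \eqref{eq:all-steps-H} gives
\[
  V(Q_n(H)z_n)\le C\theta^{2n}\norm{z_n}^2\le C\norm g^2/n^2.
\]
By continuity, $V(g)=0$.
\end{proof}

\section{Two families of spectra}\label{sec:examples}

Let $H=\operatorname{tridiag}(-1,2,-1)\in\R^{d\times d}$, with eigenvalues $\lambda_j=4\sin^2\frac{j\pi}{2(d+1)}$. Since $(\sin x)/x$ decreases on $(0,\pi/2)$, we have $\sqrt{r_j}\le(j+1)/j$. Therefore
\[
  \Pi\le\prod_{j\ge1}\Bigl(1+\frac1{2j(j+1)}\Bigr)\le\sqrt e,
  \qquad
  \sqrt\kappa\le K_\Lambda\le2\sqrt{e\kappa}
\]
in every dimension $d\ge2$. For $d=1000$, the endpoint function has the factor associated with $\kappa\approx4.06\times10^5$, while $637<K_\Lambda<2102$.

A much sparser spectrum still gives a power improvement. Suppose that $r_j\le r$ for all $j$. The function $h\mapsto\log\frac{1+e^h}2$ is convex and vanishes at $0$, so \eqref{eq:upper} yields
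\[
  K_\Lambda\le2\kappa^{\gamma},
  \qquad
  \gamma:=\frac{\log((1+r)/2)}{\log r}<1.
\]
For $\Lambda=\{1,2,4,\dots,2^{s-1}\}$, which has only $1+\log_2\kappa$ points, this gives $K_\Lambda\le2\kappa^{0.585}$.

\section{Conclusion and limitations}

The best contraction available to a current-point Lyapunov function for quadratic BB dynamics is $\rho_\Lambda^2$, and the spectral monomial $V_*$ attains it with an exact dissipation law. The endpoint function of \cite{YYLyap} is optimal precisely when there are two distinct eigenvalues. For other spectra the optimal factor lies in $[q,c)$, and the relative gaps determine when it has the order of either extreme.

These functions are not positive definite, and Corollary~\ref{cor:no-definite} shows that no continuous current-point Lyapunov function is when $\kappa>2$. In particular, the worst-case root factor of $\norm{g_k}$ remains $c$ \cite{YYSharp}; we obtain the better factor for the gradient norm only under the hypothesis of Corollary~\ref{cor:gradient}. The converse theorems use the freedom of the warm-up step and make no claim for one prescribed initialization rule. The optimal exponents solve a convex program, for which we give no closed form, and the numerical constants in \eqref{eq:lower} are not optimized. Nonquadratic objectives are not treated.

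\begin{thebibliography}{99}

\bibitem{Ahlfors}
L.~V. Ahlfors, \emph{Conformal Invariants: Topics in Geometric Function Theory}, McGraw-Hill, 1973.

\bibitem{AP}
J.~M. Altschuler and P.~A. Parrilo, \emph{Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule}, arXiv:2412.05790, 2024.

\bibitem{BB}
J.~Barzilai and J.~M. Borwein, \emph{Two-point step size gradient methods}, IMA J. Numer. Anal. \textbf{8} (1988), 141--148.

\bibitem{DaiLiao}
Y.-H. Dai and L.-Z. Liao, \emph{$R$-linear convergence of the Barzilai and Borwein gradient method}, IMA J. Numer. Anal. \textbf{22} (2002), 1--10.

\bibitem{Gu}
R.~Gu, \emph{Root-superlinear convergence of the three-dimensional Barzilai--Borwein method and the choice of initial points}, arXiv:2612.33496, 2026.

\bibitem{LJH}
D.~Li, X.~Jiang, and M.~Hong, \emph{Barzilai--Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$}, arXiv:2607.21579, 2026.

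\bibitem{LiSun}
D.~Li and R.~Sun, \emph{On a faster $R$-linear convergence rate of the Barzilai--Borwein method}, arXiv:2101.00205, 2021.

\bibitem{PZ}
L.~Pronzato and A.~Zhigljavsky, \emph{Gradient algorithms for quadratic optimization with fast convergence rates}, Comput. Optim. Appl. \textbf{50} (2011), 597--617.

\bibitem{Ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Raydan}
M.~Raydan, \emph{On the Barzilai and Borwein choice of steplength for the gradient method}, IMA J. Numer. Anal. \textbf{13} (1993), 321--326.

\bibitem{YYSharp}
S.~Yang and Y.-X. Yuan, \emph{The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces}, arXiv:2608.07839, 2026.

\bibitem{YYLyap}
S.~Yang and Y.-X. Yuan, \emph{Lyapunov functions and $R$-linear convergence for quadratic Barzilai--Borwein dynamics}, arXiv:2609.12084, 2026.

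\bibitem{YYCone}
S.~Yang and Y.-X. Yuan, \emph{$R$-linear convergence of Barzilai--Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics}, arXiv:2609.12100, 2026.

\end{thebibliography}

\end{document}
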